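# Sharp Generalization Bounds for the Last Hypothesis of Mistake Driven Algorithms on Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online to batch conversions bound the average risk of the hypotheses that an online algorithm produces. We bound the risk of the last one, for algorithms that update only on mistakes, without assuming that the data are separable. The last hypothesis of the perceptron turns out to compete with the best hinge risk under every distribution with bounded features. Its excess risk is of order $n^{-1/4}$, against $n^{-1/2}$ for the average hypothesis. Lower bounds show that our estimate is tight up to a constant factor, jointly in the sample size, the margin and the noise level.

## 1 Introduction

An online algorithm reads examples $Z_i=(X_i,Y_i)$ one at a time, and holds a classifier $h_n$ after $n$ of them. Suppose that the examples are drawn independently from a distribution $D$, and let $\mathrm{err}(h)=\Pr_{(X,Y)\sim D}[h(X)\ne Y]$. We may measure what has been learned by the average risk

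$$\frac1n\sum_{i=1}^{n}\mathrm{err}(h_{i-1}),\tag{1}$$

or by the risk of the last hypothesis

$$\mathrm{err}(h_n).\tag{2}$$

The first quantity is well understood. Zhang [17], continuing [13, 6], showed that it concentrates around the observed fraction of mistakes, so that mistake bounds become bounds on (1). One of his examples is the multi-category perceptron [7]. Suppose that its updates have norm at most 1, and that some weight vector of norm at most $B$ has expected hinge loss at most $L$. The known mistake bound (see [4]) shows that the expectation of (1) is at most

$$L+\sqrt{LB^2/n}+B^2/n.\tag{3}$$

However, the algorithm returns $h_n$, and (3) says nothing about any single hypothesis. On noisy data the perceptron never settles, and one example can turn a good hypothesis into a bad one. This is the reason for the pocket, voted and averaged perceptrons [10, 9, 7].

Existing results on last hypotheses do not cover this situation. The bound in [11] is for separable data, with the sample cycled until no mistake is left. Results on the last iterate of stochastic gradient descent [16, 12, 3, 15] control the convex loss being minimized. For the perceptron, that loss vanishes at $w=0$ and gives no information about the error. We know of no earlier distribution free bound on (2) for the perceptron on nonseparable data.

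In this paper we prove that for $B\ge1$ and $L\le1/2$,

$$\mathbf E\,\mathrm{err}(h_n)\le L+O\!\left(\sqrt{L\epsilon_n}+\epsilon_n\right),\qquad \epsilon_n=\frac{B^2\sqrt{nL+B^2}}{n},\tag{4}$$

and that this cannot be improved. Note that (4) is (3) with $n$ replaced by $n/\sqrt M$, where $M=nL+B^2$ is the order of the mistake bound. For example, reaching error $2L$ takes on the order of $B^4/L$ examples for the last hypothesis, and $B^2/L$ for the average one.

Section 2 reduces the risk of the last hypothesis to the number of mistakes in short windows of time. Section 3 bounds that number for the perceptron, and Section 4 contains the lower bounds.

## 2 Smoothing inequalities for conservative algorithms

An algorithm is *conservative* if it predicts from a state $h$, keeps this state after a correct prediction, and replaces it by a fixed function of $h$ and the current example after a mistake. The state space is arbitrary, and all maps are assumed measurable. Observe that $\mathbf E\,\mathrm{err}(h_n)$ is the probability of a mistake in round $n+1$.

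Such an algorithm can measure time only by counting its mistakes, and the waiting times between mistakes are geometric. We start with some standard facts on their sums. Part (i) is Khintchine's representation of a unimodal law, and a sharp form of (iii) is in [5]. We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$.

**Lemma 1.** *Let $T$ be a nonnegative integer plus a finite sum of independent geometric variables on $\{0,1,\ldots\}$. Let $q(t)=\Pr[T=t]$ have its maximum $q_*$ at $t_*$.*

*(i) For $0<y<q_*$, the set $I_y=\{t:q(t)>y\}$ is an interval containing $t_*$. Moreover $q=\int_0^{q_*}\mathbf 1_{I_y}\,dy$ and $\int_0^{q_*}|I_y|\,dy=1$.*

*(ii) $t_*\le2\,\mathbf ET$.*

*(iii) $q_*\lesssim(\mathrm{Var}\,T)^{-1/2}$.*

*Proof.* Convolution preserves log-concavity of sequences, so $q$ is log-concave, and (i) follows. By (i), $\mathbf ET$ is a weighted average of the midpoints of the $I_y$. Each midpoint is at least $t_*/2$, which gives (ii).

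Let $d=\lceil e/q_*\rceil$. Unimodality gives $q(t_*\pm d)\le1/d\le q_*/e$. Log-concavity then gives $q(t_*\pm k)\le q_*e^{-k/d}$ for $k\ge d$. Hence $\mathrm{Var}\,T\le\mathbf E(T-t_*)^2\lesssim q_*d^3\lesssim q_*^{-2}$. ∎

We say that the algorithm satisfies the *window condition* with parameters $(L,B)$ if the following holds. Take any state that can be reached with $j$ mistakes, and run the algorithm from it on fresh examples. Then for all integers $1\le k\le t$, the expected number of mistakes in rounds $t-k+1,\ldots,t$ is at most

$$Lk+B\sqrt{Lk+B^2+jk/t}.\tag{5}$$

**Theorem 1.** *Consider a conservative algorithm that satisfies the window condition with $B\ge1$ and $L\le1-\kappa$, where $\kappa>0$. With $\epsilon_n$ as in (4), we have for all $n\ge1$:*

$$\mathbf E\,\mathrm{err}(h_n)\le L+c_\kappa\left(\sqrt{L\epsilon_n}+\epsilon_n\right),$$

*where $c_\kappa$ depends only on $\kappa$.*

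*Proof.* Implied constants may depend on $\kappa$. We may assume that $\epsilon_n$ is below a small constant, since otherwise the bound is trivial. Then $n/B^2$ is large, and $M=nL+B^2\le2n$. By (5), the expected number of mistakes in the first $n$ rounds is at most $2M$.

Let $s_j$ be the state after the $j$-th mistake, and $p_j=\mathrm{err}(s_j)$. The sequence $(s_j)$ is a Markov chain. Given this chain, the numbers of correct rounds spent in the states $s_j$ are independent geometric variables, with means $g_j=(1-p_j)/p_j$ and variances $g_j+g_j^2$. If $p_j=0$, the chain ends and $g_j=\infty$. Put

$$m_j=\sum_{i<j}g_i,\qquad V_j=\sum_{i<j}g_i^2.$$

Given the chain, the time $T_j$ of the $j$-th mistake has mean $j+m_j$ and variance $m_j+V_j$. We have to bound $\sum_{j\ge1}\Pr[T_j=n+1]$. Let $J$ be the first $j$ for which

$$V_j\ge n^2/M,\qquad\text{or}\qquad m_j\ge\kappa n/200,\qquad\text{or}\qquad j\ge n/10.\tag{6}$$

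*Mistakes before the $J$-th.* Given the chain, for $j<J$ the variable $T_j$ has mean at most $n/8$ and variance at most $2n^2/M$. In particular $T_{J-1}\le n$ with conditional probability at least $7/8$. Thus $\frac78\mathbf E(J-1)\le2M$, and $\mathbf EJ\le4M$.

By Lemma 1, the conditional law of $T_j$ is nonincreasing beyond $n/4$. Chebyshev's inequality gives, still conditionally,

$$\Pr[T_j=n+1]\le\frac2n\Pr[T_j>n/2]\lesssim\frac1{nM}.$$

The terms with $j<J$ therefore contribute $O(\mathbf EJ/(nM))=O(1/n)$.

*An exceptional event.* Let $E$ be the event that only the third condition in (6) holds at $J$. On $E$, Markov's inequality shows that with conditional probability at least $1/2$, at most $\kappa n/100$ of the first $\lceil n/10\rceil$ rounds are correct. We show that this is unlikely.

Cut these rounds into as many complete blocks of length $k=\lceil4B\sqrt n/\kappa\rceil$ as possible. There are $r\asymp\sqrt n/B$ blocks, and $rk\ge n/20$. Given the past, (5) bounds the expected number of mistakes in a block by

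$$(1-\kappa)k+B\sqrt{3n}\le(1-\kappa/2)k.$$

So the fraction of correct rounds in each block has conditional mean at least $\kappa/2$. In the situation above, the average of these fractions is at most $\kappa/5$. The Hoeffding–Azuma inequality (see [17, Theorem 1]) gives

$$\Pr(E)\le2e^{-2r(0.3\kappa)^2}\lesssim r^{-2}\lesssim B^2/n\le\epsilon_n.$$

*Mistakes from the $J$-th on.* If $p_{J-1}=0$, there are none. Otherwise, condition on $J$ and $s_0,\ldots,s_J$, outside $E$, and let $q$ be the law of $T_J$. Since $V_J\ge m_J^2/J$, the first two conditions in (6) and Lemma 1 give

$$q_*\lesssim\sqrt{M+J}/n.\tag{7}$$

The run after time $T_J$ is a fresh run from $s_J$, independent of $T_J$. Let $\rho_i$ be its probability of a mistake in its own $i$-th round. The conditional probability that we need is

$$q(n+1)+\sum_{t\le n}q(t)\rho_{n+1-t}\le q_*+\int_0^{q_*}\sum_{t\in I_y,\ t\le n}\rho_{n+1-t}\,dy.$$

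When the inner sum is not empty, it counts mistakes in a window that ends in round $t_y=n+1-\min I_y$ and has length $k_y\le\min(|I_y|,t_y)$. Apply (5), together with $\int|I_y|\,dy=1$ and $\int|I_y|^{1/2}dy\le\sqrt{q_*}$. The right side is at most

$$L+B\sqrt{Lq_*}+2B^2q_*+B\sqrt J\int\sqrt{k_y/t_y}\,dy,$$

where the last integral is over the nonempty windows.

This integral is at most $\sqrt{8q_*/n}$. Indeed, if $g_{J-1}\ge n/8$, then $q_*\le p_{J-1}\le8/n$, and we use $k_y\le t_y$. Otherwise $T_J$ has mean at most $n/3$. Then Lemma 1 gives $t_y\ge n/3$, and we use $k_y\le|I_y|$.

Now insert (7) and $L\le M/n$. The conditional probability is at most

$$L+O\!\left(\frac{B(M+J)^{3/4}}n+\frac{B^2(M+J)^{1/2}}n\right).$$

By concavity and $\mathbf EJ\le4M$, its expectation is at most $L+O(BM^{3/4}/n+\epsilon_n)$. Finally $BM^{3/4}/n=\sqrt{\epsilon_nM/n}\le\sqrt{L\epsilon_n}+\epsilon_n$. Adding the three contributions proves the theorem. ∎

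*Remark 1.* The window condition holds whenever, on every stretch of rounds, the number of mistakes is at most $B^2$ plus a sum of per-example losses of mean $L$. Algorithms designed to track a shifting target have such bounds. An example is the weighted majority algorithm with a floor on the weights [14].

## 3 Generalization Bounds for the Perceptron

As in [7, 17], an input $x$ is given by vectors $x[1],\ldots,x[K]$, one for each class. They lie in a separable Hilbert space, and we assume that $\|x[y]-x[y']\|\le1$ for all $y,y'$. A weight vector $w$ predicts $\hat y=\arg\max_{y'}\langle w,x[y']\rangle$, with ties broken by any fixed rule. The perceptron starts at zero, and on an example $z=(x,y)$ it adds $\Delta(w,z)=x[y]-x[\hat y]$ to $w$.

Define the margin and the hinge risk of a vector $u$ by

$$m(u,z)=\min_{y'\ne y}\langle u,x[y]-x[y']\rangle,\qquad H(u)=\mathbf E\max(0,1-m(u,Z)).$$

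We fix $u$, $B\ge1$ and $L$ with $\|u\|\le B$ and $H(u)\le L$.

The usual mistake bound does not give the window condition. After $j$ mistakes the weight vector can have norm $\sqrt j$, and the usual argument then charges $B\sqrt j$ to every window, however short. We need to know that the weights cannot drift that far in a short time.

### 3.1 Displacement in a window

Start the perceptron from a vector $w_0$ with $\|w_0\|^2\le j$. Let $N(s,t)$ be the expected number of mistakes in rounds $s+1,\ldots,t$. Let $\delta(s,t)$ be the Wasserstein distance between the laws of $w_s$ and $w_t$. That is, $\delta(s,t)^2$ is the infimum of $\mathbf E\|w-w'\|^2$ over all couplings of these laws.

Put $f(w,z)=\max_{y'}\langle w,x[y']-x[y]\rangle\ge0$, and $F_t=\mathbf Ef(w_t,Z)$ with $Z$ a fresh example. The function $f(\cdot,z)$ is convex, and $-\Delta(w,z)$ is a subgradient at $w$. Hence for every $v$,

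$$\|w+\Delta-v\|^2\le\|w-v\|^2+2f(v,z)-2f(w,z)+\mathbf 1[\hat y\ne y].\tag{8}$$

With $v=0$, we see that $\|w\|^2$ grows by at most 1 with each mistake.

Part (ii) of the next lemma compares the run with another of its own iterates, as in [16]. Working with laws lets us compare it with *later* iterates too. Part (iii) is the coupling estimate of [2].

**Lemma 2.** *For $s\le t$ and all $i,k\ge0$:*

*(i) $N(s,t)\le L(t-s)+B\,\delta(s,t)$.*

*(ii) $\delta(t,i)^2+2\sum_{r=s}^{t-1}(F_r-F_i)\le\delta(s,i)^2+N(s,t)$.*

*(iii) $\delta(s+k,t+k)^2\le\delta(s,t)^2+2N(s,s+k)+2N(t,t+k)$.*

*Proof.* On a mistake we have $\langle u,\Delta\rangle\ge m(u,z)$, and otherwise $\Delta=0$. Thus

$$\mathbf 1[\hat y\ne y]\le\max(0,1-m(u,z))+\langle u,\Delta\rangle.$$

Sum over the rounds, take expectations, and use $\|\mathbf Ew_t-\mathbf Ew_s\|\le\delta(s,t)$. This gives (i).

For (ii), take any coupling $(w,v)$ of the laws of $w_s$ and $w_i$. Run the perceptron from $w$ on $t-s$ examples independent of the pair, sum (8), and optimize over the coupling.

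For (iii), couple the laws of $w_s$ and $w_t$, and feed both copies the same $k$ fresh examples. Monotonicity of subgradients gives $\langle\Delta-\Delta',w-w'\rangle\le0$. The squared distance therefore grows by at most $2\|\Delta\|^2+2\|\Delta'\|^2$ in each round. ∎

The speed of a convex gradient flow is at most the distance from its starting point divided by the elapsed time (see [1] for such estimates in metric spaces). We prove a version for noisy steps of unit size.

**Lemma 3.** *Let $2\le2k\le\ell\le t$. Put $N=N(t-\ell,t)$, and let $\delta_*$ be the maximum of $\delta(r,s)$ over $r,s\in[t-\ell,t]$. Then*

$$\delta(t-k,t)^2\le6N+4(k/\ell)^2\delta_*^2.$$

*Proof.* Let $a=t-\ell$, let $i$ minimize $F_i$ over $[a,t]$, and put $G_r=F_r-F_i\ge0$. Two applications of Lemma 2(ii) give

$$2\sum_{r=a}^{t-1}G_r\le\delta_*^2+N,\qquad\delta(s,s+k)^2\le N+2\sum_{h=0}^{k-1}(G_s-G_{s+h})\quad(a\le s\le t-k).$$

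Let $\omega_s=s-a+1$ for $a\le s\le t-k$, and $\omega_s=0$ otherwise. Since $\omega_r-\omega_{r-h}\le h$, we have

$$2\sum_s\omega_s\sum_{h=0}^{k-1}(G_s-G_{s+h})=2\sum_{r=a}^{t-1}G_r\sum_{h=0}^{k-1}(\omega_r-\omega_{r-h})\le\frac{k^2}2(\delta_*^2+N).$$

Also $\sum_s\omega_s\ge\ell^2/8$. Hence some $s\in[a,t-k]$ satisfies

$$\delta(s,s+k)^2\le N+4(k/\ell)^2(\delta_*^2+N)\le2N+4(k/\ell)^2\delta_*^2.$$

By Lemma 2(iii), shifting this pair of times forward to $(t-k,t)$ adds at most $4N$. ∎

The factor $(k/\ell)^2$ is what makes the next argument close with no logarithmic loss. In contrast, bounds on the loss of a last iterate do carry a logarithm in general [12].

**Lemma 4.** *There is an absolute constant $c$ such that for all $0\le s<t$:*

$$\delta(s,t)^2\le c\,\phi(s,t),\qquad\phi(s,t)=L(t-s)+B^2+j(t-s)/t.$$

*Proof.* Fix any finite horizon, and let $\rho$ be the largest value of $\delta(s,t)^2/\phi(s,t)$ within it. Take a pair that attains $\rho$, and write $k=t-s$ and $\phi=\phi(s,t)$. Note that $B\le\sqrt\phi$.

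Suppose that $t<32k$. Then $\phi(0,t)\le32\phi$. Since $\mathbf E\|w_r\|^2\le j+N(0,r)$, Lemma 2(i) gives

$$\rho\phi\le4\big(j+N(0,t)\big)\le4\big(j+Lt+B\,\delta(0,t)\big)\le4\big(32+\sqrt{32\rho}\big)\phi.$$

Suppose that $t\ge32k$, and let $\ell=16k$. Every pair $r<r'$ in $[t-\ell,t]$ has $\phi(r,r')\le32\phi$. Thus $\delta_*^2\le32\rho\phi$, and Lemma 2(i) gives $N\le(16+\sqrt{32\rho})\phi$. By Lemma 3,

$$\rho\le6\big(16+\sqrt{32\rho}\big)+\rho/2.$$

In both cases $\rho$ is bounded by an absolute constant. ∎

### 3.2 The last hypothesis

**Theorem 2.** *Let $w_n$ be the weight vector of the perceptron after $n$ independent examples from any distribution, with any number of classes. Suppose that $\|u\|\le B$ and $H(u)\le L\le1-\kappa$, where $B\ge1$ and $\kappa>0$. Then*

$$\mathbf E\,\mathrm{err}(w_n)\le L+c_\kappa\left(\sqrt{L\epsilon_n}+\epsilon_n\right),\qquad\epsilon_n=\frac{B^2\sqrt{nL+B^2}}n.$$

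*Proof.* A state reached with $j$ mistakes has squared norm at most $j$. Lemmas 2(i) and 4 give the window condition, with $B$ replaced by a constant multiple of $B$. Now apply Theorem 1. ∎

The perceptron has no parameters, so the theorem applies to all $u$ at once. This gives a counterpart of the Cover–Hart bound [8] for the nearest neighbor rule.

**Corollary 1.** *We always have $\limsup_n\mathbf E\,\mathrm{err}(w_n)\le\inf_uH(u)$. Suppose further that $K=2$, and that the functions $\langle u,x[1]-x[2]\rangle$ are dense in $L^1$ of the input distribution, as they are for a universal kernel. Then $\limsup_n\mathbf E\,\mathrm{err}(w_n)$ is at most twice the Bayes error.*

*Proof.* The first claim is trivial if the infimum is 1, and follows from Theorem 2 otherwise. The Bayes rule, written with values $\pm1$, has hinge risk equal to twice its error, and the hinge risk is continuous in $L^1$. ∎

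*Remark 2.* Unlike (1), the risk (2) need not concentrate, so the expectation cannot be removed. Take a single input whose two labels have probabilities $1-\nu$ and $\nu$. The perceptron predicts the last label that it saw. For every $n$, its error is $1-\nu$ with probability $\nu$.

*Remark 3.* Consider the variant that updates against the best wrong class whenever $m(w,z)\le\gamma$. This is stochastic gradient descent on the hinge loss with a constant step size. Read "update" for "mistake", take $f=\max(0,\gamma-m)$, and note that $\|w\|^2$ grows by at most $1+2\gamma$ with each update. The same proofs give Theorem 2, with a constant that also depends on $\gamma$.

## 4 Lower Bounds

We now show that both terms in Theorem 2 are necessary. In this section ties go to the class with the smallest index.

**Theorem 3.** *There are absolute constants $c,B_0>0$ with the following property. For all $B\ge B_0$, $L\in[0,1/2]$ and $n\ge2$, there are a finitely supported distribution with $K=5$ and a vector $u$ such that $\|u\|\le B$, $H(u)\le L$, and*

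$$\mathbf E\,\mathrm{err}(w_n)\ge L+c\min\left(1,\ \sqrt{L\epsilon_n}+\epsilon_n\right).$$

*The same holds with $K=2$ if $\sqrt{L\epsilon_n}$ is replaced by $\sqrt{L\epsilon_n}/\ln n$.*

The perceptron will count its own mistakes. When the count indicates that round $n$ is near, it sets off a burst of further mistakes. It is enough to obtain each of the two terms with a separate distribution.

We describe an example by one vector $\psi$, the common value of $x[y]-x[y']$ for $y'\ne y$. By default its true class is 1, so it is misclassified exactly when $\langle w,\psi\rangle<0$. An *eager* example has true class $K$, and is misclassified exactly when $\langle w,\psi\rangle\le0$. The eager example with $\psi=0$ is called *padding*. It is always misclassified, has hinge loss 1, and never changes $w$.

Let $d=\lfloor B^2/16\rfloor$, which is large. Take orthonormal vectors $g,a,q,s,o,v,v',e_1,\ldots,e_d,f_1,\ldots,f_d$, and let

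$$u=g+s+\sqrt d\,v'+\sum_ie_i+\sum_if_i.$$

The feature vectors of each example will differ by at most 2 in norm. Halving them and doubling $u$ changes neither the predictions nor the hinge losses, and $\|2u\|\le B$.

If $n<8d$, use eager examples $f_i$ of mass $1/(8d)$ each, padding of mass $L$, and the example $g$ with the remaining mass. Every unseen $f_i$ is misclassified, so $\mathbf E\,\mathrm{err}(w_n)\ge L+1/32$. From now on $n\ge8d$.

### 4.1 A clock

Let $\theta\in(0,n)$ be a half-integer, chosen below. Let $\eta>0$ be small enough in terms of all other parameters, and put

$$\psi_0=\eta q-2n\eta^2a,\qquad b=\eta^4\theta a-\eta^3q.$$

An eager example $g+a$ receives all the mass not assigned elsewhere, which will be at least $1/8$. In each construction the weights stay at zero until the round $t_0$ in which it first appears. It is classified correctly from then on. We use one of two clocks.

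- If $nL\ge d$, there is one example $\psi_0$ of mass $L/2$, with hinge loss 1. Each of its occurrences after $t_0$ is a *tick*.
- If $nL<d$, there are $d$ examples $e_i+\psi_0$ of mass $1/n$ each, with hinge loss 0. The first occurrence of each after $t_0$ is a tick.

Let $C_t$ be the number of ticks up to round $t$. All other examples will involve $a$ and $q$ only through $b$. By induction on $t\in[t_0,n]$, the clock causes updates exactly at the ticks, and as $\eta\to0$,

$$\langle w_t,a\rangle=1+o(1),\qquad\langle w_t,q\rangle=\eta\,(C_t+o(1)).$$

Indeed, these relations give

$$\langle w_t,\psi_0\rangle=\eta^2(C_t-2n+o(1))<0,\qquad\langle w_t,b\rangle=\eta^4(\theta-C_t+o(1)).$$

Let $\tau$ be the first round with $C_t>\theta$. It is a stopping time, and for $t\le n$ we have $\langle w_t,b\rangle<0$ exactly when $t\ge\tau$. The first clock is misclassified by $w_n$ unless $t_0>n$. That event has probability at most $(7/8)^n$, which is negligible below.

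In this section let $M=\max(nL,d)\asymp nL+B^2$. For a parameter $1\le\lambda\le\sqrt M/100$, let $\ell=\lceil20\lambda n/\sqrt M\rceil$. Then $3\ell<n$ and $d/\ell\asymp\epsilon_n/\lambda$.

**Lemma 5.** *We can choose $\theta$ so that the event $A=\{n-3\ell<\tau\le n-\ell\}$ has probability at least $3/4$. For the first clock, its probability is also at least $1-3e^{-\lambda}$.*

*Proof.* Let $C'_t$ be the count obtained if ticks start in round 1, so that $C'_t-t_0\le C_t\le C'_t$. For $t\le n$, it is a sum of independent or negatively correlated indicators, with variance at most $M$. Its mean grows by at least $M/(4n)$ in each round, hence by at least $5\lambda\sqrt M$ in $\ell$ rounds.

Let $\theta$ be a half-integer nearest to $\mathbf EC'_{n-2\ell}$. Then $A$ holds if $t_0\le\lambda\sqrt M$, and if $C'_{n-3\ell}$ and $C'_{n-\ell}$ are within $3\lambda\sqrt M$ of their means. Since $M$ is large, the first requirement fails with probability at most $e^{-4\lambda}$. Each of the other two fails with probability at most $1/9$ by Chebyshev's inequality. For the first clock, only a one-sided deviation matters in each case, and Bernstein's inequality bounds its probability by $e^{-\lambda}$. ∎

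### 4.2 The term $\epsilon_n$

Take $\lambda=1$. Add $d$ examples $f_i+b$, each of mass $\nu=\min(1/(8d),1/(6\ell))$. They have hinge loss 0. Add enough padding to make $H(u)=L$.

The new examples cause no update up to round $\tau$. After that, each is misclassified until it is seen. On $A$, each remains unseen in rounds $\tau+1,\ldots,n$ with probability at least $1-3\ell\nu\ge1/2$. Therefore

$$\mathbf E\,\mathrm{err}(w_n)\ge L-(7/8)^n+\tfrac38d\nu\ge L+c\min(1,\epsilon_n).$$

This construction works for every $K\ge2$.

### 4.3 The term $\sqrt{L\epsilon_n}$

We may assume that $L\ge\epsilon_n$. Then $\sqrt{nL}\ge B^2$, and the first clock is in use.

The other half of the hinge risk will be spent on an *engine* example of mass $p\in[L/4,L/2]$. It starts at a stopping time $\sigma\in(n-3\ell,n-\ell/2]$. After that, each of its occurrences, except perhaps the first, adds $\beta v$ to the weights, where $\beta^2\le1/(48p\ell)$. We also add a *follower* example

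$$(v'-v)/\sqrt d\quad\text{of mass}\quad\nu=\beta p\sqrt d/200.$$

The follower has hinge loss 0, and $\nu\le1/16$ because $p\ell\ge5\lambda\sqrt M\ge d$. It causes no update before the engine starts.

Let $P$ and $Q$ count the occurrences of the engine and the follower in rounds $\sigma+1,\ldots,n$. Given the past at time $\sigma$, the Chernoff bound gives

$$p\ell/4+1\le P\le6p\ell\tag{9}$$

except with probability $e^{-4\lambda}$. The follower only decreases the $v$ coordinate, so under (9),

$$\beta\langle w_t,v\rangle\le6\beta^2p\ell\quad\text{for all }t\le n.\tag{10}$$

By Markov's inequality, $Q\le12\ell\nu$ with probability at least $3/4$. If both this and (9) hold, and the engine works as described, then

$$\langle w_n,v-v'\rangle\ge\beta(P-1)-2Q/\sqrt d\ge(0.25-0.12)\,\beta p\ell>0,$$

so $w_n$ misclassifies the follower. It remains to build an engine that contributes as much to the error as to the hinge risk.

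*Five classes.* Take $\lambda=1$, $p=L/2$, $\beta^2=1/(48p\ell)$, and $\sigma=\tau$ on $A$. The engine has true class 5, and its vectors $x[5]-x[y']$ for $y'=1,\ldots,4$ are

$$0,\qquad o/2+b,\qquad o+\beta v,\qquad-o+\beta v.$$

It is always misclassified and has hinge loss 1. Its update is the first vector in this list that has the smallest inner product with $w$.

Up to round $\tau$ this is the zero vector. At the next occurrence it is the second vector, which sets $\langle w,o\rangle=1/2$. From then on $\langle w,o\rangle=\pm1/2$. Indeed, by (10) one of the last two vectors has inner product at most $-1/2+1/8$, while the first two have inner product at least $-1/4-o(1)$. The last two vectors are thus used alternately, and each adds $\beta v$. Hence

$$\mathbf E\,\mathrm{err}(w_n)\ge L-(7/8)^n+\nu/2,\qquad\nu\asymp\sqrt{Ld/\ell}\asymp\sqrt{L\epsilon_n}.$$

*Two classes.* We may assume that $\sqrt{L\epsilon_n}/\ln n\ge c_1\epsilon_n$ for a large constant $c_1$, since otherwise Section 4.2 suffices. Then $\sqrt M\ge c_1^2\ln^2n$, and we can take

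$$\lambda=4\ln n,\qquad\alpha=\frac1{80\ln n},\qquad p=\frac L{2(1+2\alpha)},\qquad\beta^2=\frac\alpha{48p\ell}.$$

The engine is $-\alpha(e_1+e_2)+\beta v$, with hinge loss $1+2\alpha$. We add the examples $e_1$ and $e_2$, of mass $1/8$ each, and a starter $s+e_1/2+b$ of mass $\pi=\lambda/\ell\le1/16$. These three have hinge loss 0, so $H(u)=L$.

None of these examples causes an update until the first round $\sigma>\tau$ in which the starter appears. With probability $1-O(n^{-2})$, both $A$ and $\sigma\le n-\ell/2$ hold. Write $y_i=\langle w,e_i\rangle$. At time $\sigma$ we have $(y_1,y_2)=(1/2,0)$.

Consider the ideal process from this point, in which every occurrence of the engine lowers both $y_i$ by $\alpha$, and an occurrence of $e_i$ raises $y_i$ by 1 if $y_i<0$. For $y_i$ to fall below $-1/8$, the engine must occur more than $1/(8\alpha)$ times with no $e_i$ in between. Within $n$ rounds this has probability at most $2n(2/3)^{1/(8\alpha)}\le2n^{-3}$.

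Otherwise $y_1+y_2\ge1/4$ throughout, because $y_1-y_2$ is always a half-integer. By (10), the engine then has inner product at most $-\alpha/4+\alpha/8<0$ with $w$, and the starter causes no second update. So with probability $1-O(n^{-2})$, the perceptron follows the ideal process up to time $n$, and $w_n$ misclassifies the engine.

Finally we count the error on $e_1$ and $e_2$. Let $\mu_k$ be the mean of $y_1+y_2$ after $k$ rounds of the ideal process. Then $\mu_k\in[-1,2]$ for $k\le n$. The expected misclassified mass of $\{e_1,e_2\}$ after $k$ rounds equals

$$2\alpha p+\mu_{k+1}-\mu_k.$$

Given $\tau$, the probabilities $\Pr[\sigma=n-k]$ for $0\le k<n-\tau$ are monotone and at most $\pi$. By summation by parts, the differences $\mu_{k+1}-\mu_k$ contribute at least $-3\pi$ in expectation.

Adding the clock, the engine, the examples $e_1,e_2$ and the follower, we obtain

$$\mathbf E\,\mathrm{err}(w_n)\ge\frac L2+p+(2\alpha p-3\pi)+\frac\nu2-O(n^{-2})=L+\frac\nu2-O(\epsilon_n).$$

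Here $\nu\asymp\sqrt{\alpha Ld/\ell}\asymp\sqrt{L\epsilon_n}/\ln n$, which dominates the last term when $c_1$ is large. This completes the proof of Theorem 3. ∎

## 5 Conclusion

We studied the risk of the hypothesis that a mistake driven algorithm holds at the end of one pass over noisy data. The randomness of its waiting times averages this risk over a window of about $n/\sqrt M$ rounds. For the perceptron, a displacement bound for subgradient iterations shows that such a window obeys the usual hinge loss guarantee, up to constants in the lower order terms.

Averaging is therefore not needed to compete with the best hinge risk in expectation. Omitting it slows the worst case rate from $n^{-1/2}$ to $n^{-1/4}$. The bound (4) is tight up to a constant factor with five or more classes. With two classes, the total expected error is determined up to a constant factor, and a factor $\ln n$ in the excess over $L$ remains open.
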